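\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newcommand{\GF}{\mathsf{GF}\,}
\newcommand{\first}{\mathit{first}}
\newcommand{\last}{\mathit{last}}
\newcommand{\at}{\mathit{at}}
\newcommand{\link}{\mathit{link}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\R}{\mathcal{R}}

\title{Fairness and state--based liveness\\ for Process Rewrite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Process Rewrite Systems (PRSs) combine recursion with the creation and
synchronization of processes. The liveness properties known to be
decidable for all PRSs speak only of the actions performed. They cannot
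require that an enabled action, or an individual process, is eventually
scheduled. We prove that it is decidable whether a PRS has a run
satisfying a monadic second-order property of the tree of all processes
that the run creates. The property may contain, in positive positions
only, atoms stating that the current term, with some never-removed
processes singled out, lies infinitely often in a regular set. It
follows that termination, recurrence of regular sets of terms, and
action-based LTL with only the operators ``eventually'' and ``once''
(on infinite runs) are decidable under weak fairness, both for actions
and for individual processes. Weakly fair termination is
Ackermann-complete. Under strong fairness for actions we prove
decidability for the subclass PAD. With the known undecidability for
Petri nets, this settles termination under strong action fairness for
every class of Mayr's hierarchy.
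\end{abstract}

\section{Introduction}

A liveness property of a concurrent program seldom holds unless the
scheduler is fair. When processes are created dynamically, fairness is
an infinite family of requirements, one for each process. Each of them
refers to the states of the program, because a process has to be
scheduled only if it can move. For recursion alone, conditions on
states are harmless: LTL with regular sets of configurations as atoms
is decidable for pushdown processes \cite{EKS03}. For concurrency alone
they are delicate. Whether a Petri net has an infinite fair run is
undecidable for strong fairness \cite{Car87} and decidable for weak
fairness \cite{Jan90}.

Process Rewrite Systems (PRSs) \cite{May00} generalize both models.
Their reachability problem is decidable, while action-based LTL is
undecidable already for the subclass PA \cite{BH96}. With fairness as
one motivation, Bozzelli \cite{Boz04} showed how to decide whether an
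infinite run exists that uses prescribed sets of rules never, finitely
often, or infinitely often. Such conditions see neither what is enabled
nor who moves. Take the term $M\parallel B.W$, in which $B$ waits for
$W$ to terminate, and the rules
\[
M\xrightarrow{\mathit{spawn}}M\parallel W,\qquad
W\xrightarrow{\mathit{work}}\varepsilon,\qquad
B\xrightarrow{\mathit{done}}\varepsilon .
\]
The run that forever spawns a new $W$ and executes it is strongly fair
to every action. Yet it starves the first $W$ and never performs
$\mathit{done}$. Every run that is fair to each process does perform
$\mathit{done}$.

\medskip\noindent\emph{Our contribution}:
We describe a run by its \emph{history}, the tree of all processes that
ever exist in it. On histories we use monadic second-order logic (MSO),
extended by atoms $\GF S(x_1,\ldots,x_j)$ that may not be negated. Such
an atom says that the processes $x_1,\ldots,x_j$ are never removed, and
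that infinitely often the whole current term, with these processes
singled out, belongs to the regular set $S$. Our main result
(Theorem~\ref{thm:main}) is that the existence of a run satisfying a
sentence of this logic is decidable. It holds for a class of rewrite
systems on unordered trees that includes PRSs. It has the following
consequences for infinite runs
(Theorems~\ref{thm:weak} and~\ref{thm:strong}).
\begin{itemize}
\item Termination of PRSs is decidable, and Ackermann-complete, under
weak fairness for actions, for the actions of each procedure call, and
for each process.
\item Under the same assumptions one can decide whether some run visits
each of finitely many regular sets of terms infinitely often and
satisfies a given action-based formula with the operators
``eventually'' and ``once''.
\item For PAD, the PRSs with no parallel composition in left-hand
sides, these problems are also decidable under strong fairness for
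actions.
\end{itemize}
The restriction to positive atoms cannot be dropped, even for Petri
nets (Remark~\ref{rem:neg}).

\medskip\noindent\emph{Plan of the paper}:
Section 2 fixes the notation for PRSs and regular sets of trees.
Section 3 introduces the tree rewrite systems and the logic, and derives
the results on PRSs from the main theorem. Section 4 proves that
theorem. The longer proofs are given in full in the Appendix.

\medskip\noindent\emph{Related Work}:
Bozzelli, K\v{r}et\'{\i}nsk\'y, \v{R}eh\'ak and Strej\v{c}ek
\cite{BKRS09} extended \cite{Boz04} to action-based LTL with strict
``eventually'' and ``once'', also in the presence of a weak finite
control. We add conditions on states and fairness to this logic.
Recurrence of sets of states was known to be decidable for Petri nets
\cite{Jan90}, for regular ground rewriting of ranked trees
\cite{Lod06}, and for systems such as PA whose reachability relation is
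effectively tree-automatic \cite{TL10}. The last method does not apply
to Petri nets in general. Our theorem generalizes the first two
decidability results, and uses the first as a tool. Fairness for
unboundedly many threads has been treated in other models, namely
asynchronous programs \cite{GM12} and context-bounded shared-memory
programs \cite{MTZ21}, where a call cannot wait for a nested group of
threads. From these works we take the way of expressing fairness to
individuals by conditions on counters. Analysing a PRS one level at a
time by Petri nets goes back to \cite{May00,Boz04}. Counting tree
automata were applied to PRS terms in \cite{BT05}, and regular
constraints on finite execution trees appear in \cite{LMW09}. The new
ingredient is a certificate which guarantees that infinitely many
nested Petri net runs can be scheduled so as to meet infinitely many
global recurrence conditions.

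\section{Preliminaries}

\subsection{Process Rewrite Systems}

\begin{Definition}[PRS]
\emph{Terms} over a finite set of variables $X,Y,\ldots$ are given by
$t::=\varepsilon\mid X\mid t.t\mid t\parallel t$. Both operations are
associative with unit $\varepsilon$, and $\parallel$ is commutative. A
\emph{PRS} $\Re$ is a finite set of rules $l\xrightarrow{a}r$, where
$a$ is an action and $l\neq\varepsilon$ and $r$ are terms. Its
transitions are $C[l]\xrightarrow{a}C[r]$, for the contexts
$C::=\Box\mid C\parallel t\mid t.C$.
\end{Definition}

Thus, as in \cite{Boz04}, the right operand of ``$.$'' is the active
one. \emph{Petri nets} are the PRSs without ``$.$'', and \emph{PAD} is
the class of PRSs without $\parallel$ in left-hand sides. Of the nine
classes of Mayr's hierarchy \cite{May00}, six are contained in PAD
(finite systems, BPA, BPP, pushdown processes, PA, PAD). The other three
contain the Petri nets (Petri nets, PAN, PRS).

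Trees are rooted, unordered and labelled, and a \emph{forest} is a
finite multiset of finite trees. Call a term \emph{prime} if it is a
variable or a parallel composition of at least two nonempty terms.
Every term $t$ is in a unique way a parallel composition of components
of the forms $X$ and $u.t'$, with $u$ prime and $t'\neq\varepsilon$. The
forest $f(t)$ has a leaf labelled $X$ for each component $X$. For each
component $u.t'$ it has a node labelled $[u]$, called a \emph{frame},
with the forest $f(t')$ below it. We identify $t$ with the tree that has
$f(t)$ below a root labelled $\top$.

\subsection{Regular sets of trees}

A \emph{counting automaton} over a finite set $\Lambda$ of labels has a
finite set $Q$ of states and a Presburger-definable function
$\delta:\Lambda\times\mathbb{N}^Q\to Q$. In a finite tree, the
\emph{state} of a node labelled $\lambda$ is $\delta(\lambda,\vec n)$,
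where $\vec n$ counts the children in each state. A set of finite trees
is \emph{regular} if membership is determined by the state of the root
in some counting automaton. Regular sets are always given by such
automata. Every MSO-definable set is effectively regular
\cite{SSM03,BoT05}.

An \emph{assignment} is a partial map $\mu$ from $\{1,\ldots,k\}$ to
nodes. We view $(t,\mu)$ as a tree over
$\Lambda\times2^{\{1,\ldots,k\}}$, and identify $\lambda$ with
$(\lambda,\emptyset)$. This defines regular sets of trees with
assignments.

\section{Regular Tree Rewrite Systems}

\begin{Definition}[RTRS]
A \emph{Regular Tree Rewrite System} consists of a regular set $\Init$
and finitely many rules
$\rho=(L_1,\ldots,L_p)\to(R_1,\ldots,R_s)$, where $p\geq1$, $s\geq0$,
and the $L_i$ and $R_i$ are regular sets of trees. A \emph{$\rho$-step
at a node $v$} chooses distinct children $c_1,\ldots,c_p$ of $v$ whose
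subtrees lie in $L_1,\ldots,L_p$. It removes these subtrees, and
attaches below $v$ one tree from each of $R_1,\ldots,R_s$, made of
fresh nodes. All other nodes keep their identity.
\end{Definition}

RTRSs include the systems of \cite{Lod06}: place the $i$-th argument of
each function symbol below an extra node labelled $i$.

\begin{Definition}[Run and history]
An \emph{$m$-run} is an infinite sequence of trees $t_0,t_1,\ldots$
with $t_0\in\Init$. Consecutive trees are linked by a step, an
\emph{idle move} or a \emph{tick}. The last two leave the tree
unchanged. There are exactly $m$ ticks, and they divide the run into
the \emph{phases} $0,\ldots,m$.

The \emph{history} of the run is the tree of all nodes that occur in
it. A node is \emph{permanent} if it is never removed, and
\emph{transient} otherwise. The \emph{record} of a node $v$ consists of
\begin{itemize}
\item its label $\lambda(v)$;
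\item the phase $b(v)$ in which it appears, and the phase $d(v)$ in
which it is removed, with $d(v)=\infty$ if $v$ is permanent;
\item its \emph{cause}, which is $(\rho,i)$ if $v$ is the child $c_i$
of a $\rho$-step. Other nodes have no cause.
\end{itemize}
\end{Definition}

The $\rho$-steps of phase $j$ correspond bijectively to the nodes with
cause $(\rho,1)$ and $d=j$. So statements about steps are statements
about the history.

\begin{Definition}[Recurrence formula]
With $x,y$ ranging over nodes of the history and $Z$ over sets of
nodes, \emph{recurrence formulae} $\Phi$ are given by
\begin{align*}
\xi&::=x=y\mid \mathit{child}(x,y)\mid x\in Z\mid \mathit{Finite}(Z)
\mid \mathit{record}_e(x)\mid \mathsf{At}_j\,S,\\
\Phi&::=\xi\mid\neg\xi\mid \GF S(x_1,\ldots,x_j)\mid\Phi\wedge\Phi\mid
\Phi\vee\Phi\mid\exists x\,\Phi\mid\forall x\,\Phi\mid
\exists Z\,\Phi\mid\forall Z\,\Phi .
\end{align*}
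Here $S$ is regular. The atom $\mathit{record}_e(x)$ says that $x$ has
record $e$, and $\mathsf{At}_j\,S$ that the tree at the $j$-th tick is
in $S$. The atom $\GF S(x_1,\ldots,x_j)$, where $j\geq0$, says that all
$x_i$ are permanent and that $(t_n,\mu)\in S$ for infinitely many $n$,
where $\mu(i)=x_i$.
\end{Definition}

\subsection{Model-checking of PRSs}\label{sec:mc}

Section~\ref{sec:dec} shows that the following problem is decidable,
and lies in the complexity class \textsc{Ackermann}.

\begin{description}
\item[Problem 1:] \emph{Given an RTRS, a number $m$ and a recurrence
sentence $\Phi$, decide whether some $m$-run satisfies $\Phi$.}
\end{description}

We first draw the consequences for a PRS $\Re$ with initial term $t_0$.
Let $P$ be the least set of primes that contains $u$ whenever $[u]$
occurs in the forest of $t_0$, of a side of a rule, or of a member of
$P$. It is finite. The RTRS $\R$ has $\Init=\{t_0\}$. For each rule
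$l\xrightarrow{a}r$ of $\Re$ it has the rule $f(l)\to f(r)$, with trees
read as singleton sets. If $r=\varepsilon$, it also has, for each
$u\in P$, the rule that replaces a frame $[u]$ with exactly $f(l)$
below it by $f(u)$. All these rules carry the action $a$.

Call a tree \emph{proper} if no frame is a leaf. In a transition
$C[l]\to C[r]$, the forest $f(l)$ is replaced by $f(r)$ below one node.
If this empties a frame $[u]$, the frame is in turn replaced by $f(u)$,
because $u.\varepsilon=u$. Hence the steps of $\R$ between reachable
proper trees are exactly the transitions of $\Re$. An empty frame can
be neither removed nor refilled. So a run of $\R$ that satisfies
$\GF\mathit{Proper}$ consists of proper trees only.

By an \emph{infinite run of $\Re$} we mean an infinite sequence of
steps between proper trees, starting from $t_0$. This is a run in the
usual sense that also records which occurrences are rewritten. Its
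\emph{processes} are its nodes. Such a run is
\begin{itemize}
\item \emph{weakly action fair} if every action that is enabled from
some point on is performed infinitely often;
\item \emph{locally action fair} if, for each permanent node $v$, every
action that is enabled from some point on in the term below $v$ is
performed infinitely often at or below $v$;
\item \emph{process fair} if there is no permanent node that, from some
point on, could always be removed by a single transition;
\item \emph{strongly action fair} if every action that is enabled
infinitely often is performed infinitely often.
\end{itemize}
We call the first three the \emph{weak fairness conditions}. We look
for fair runs that satisfy a temporal formula $\varphi$ of the form
\begin{equation}\label{eq:frag}
\begin{aligned}
\alpha&::=\mathit{true}\mid a\mid\neg\alpha\mid\alpha\wedge\alpha\mid
\mathsf{F}_s\alpha\mid\mathsf{P}_s\alpha,\\
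\varphi&::=\alpha\mid S\mid\GF S\mid\varphi\wedge\varphi\mid
\varphi\vee\varphi\mid\mathsf{X}\varphi\mid\mathsf{F}\varphi .
\end{aligned}
\end{equation}
Here $a$ says that the next action is $a$, and $S$ that the current
term is in the regular set $S$. The operators $\mathsf{F}_s$ and
$\mathsf{P}_s$ mean ``at some strictly later position'' and ``at some
strictly earlier position''. The formula $\varphi$ describes the
violations of a specification, and $\varphi=\mathit{true}$ gives fair
non-termination. The formulae $\alpha$ are closed under negation. They
form the logic of \cite{BKRS09} and express the fragment of
\cite{Boz04}.

\begin{Theorem}\label{thm:weak}
Given a PRS, a term, a formula $\varphi$ of the form \eqref{eq:frag}
and a set of weak fairness conditions, it is decidable whether some
infinite run from the term satisfies $\varphi$ and these conditions.
The problem is \textsc{Ackermann}-complete. It is hard already for
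$\varphi=\mathit{true}$ and any nonempty set of weak fairness
conditions.
\end{Theorem}

\begin{proof}
We reduce to Problem 1 for $\R$. We always require
$\GF\mathit{Proper}$ and infinitely many steps. Idle moves and ticks
then repeat each tree only finitely often.

\emph{Fairness.} Let $\mathit{Dis}_a(x)$ say that the term below $x$
has no $a$-transition, and $\mathit{Stuck}(x)$ that no transition
removes $x$. Both are MSO-definable on the current tree, hence regular.
Let $\mathit{Inf}_a(x)$ say that infinitely many $a$-steps occur at or
below $x$, and $\mathit{Tr}(x)$ that $x$ is transient. These two are
definable on the history. Process fairness and local action fairness
are expressed by
\[
\forall x\,\bigl(\mathit{Tr}(x)\vee\GF\mathit{Stuck}(x)\bigr)
\quad\text{and}\quad
\forall x\,\Bigl(\mathit{Tr}(x)\vee\bigwedge_a
\bigl(\GF\mathit{Dis}_a(x)\vee\mathit{Inf}_a(x)\bigr)\Bigr).
\]
Weak action fairness is the second condition for the root alone.

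\emph{The formula.} Unfolding $\vee$, $\mathsf X$ and $\mathsf F$ turns
$\varphi$ into a finite disjunction. Each disjunct asserts some
conditions $\GF S$, and the existence of finitely many positions,
subject to constraints $n=0$, $n'=n+1$ and $n'\geq n$, at which given
sets $S$ and formulae $\alpha$ hold. We refine it by finitely many
guesses.
\begin{itemize}
\item For each subformula $\mathsf F_s\beta$, either guess that $\beta$
holds infinitely often, or choose a position $n$ such that $\beta$
fails after $n$, and $\beta$ holds at $n$ or $n=0$. Then
$\mathsf F_s\beta$ holds everywhere, or exactly before $n$,
respectively.
\item For each subformula $\mathsf P_s\beta$, either guess that $\beta$
never holds, or choose the first position $n$ where it holds. Then
$\mathsf P_s\beta$ holds nowhere, or exactly after $n$, respectively.
\item Guess how the chosen positions, including $0$, are ordered.
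\end{itemize}
The guesses determine a truth value for each subformula at each
position. It depends only on the action there and on the place of the
position among the chosen ones. By induction on subformulae, the guesses
are correct if and only if they hold for these values. Put a tick just
before and just after the step made at each chosen position. Every
requirement now has the form $\mathsf{At}_j\,S$ or $\GF S$, or says
that a given phase contains no step, exactly one step, only steps with
actions in a given set, or infinitely many such steps. These are
recurrence sentences. The reduction is primitive recursive, so
Theorem~\ref{thm:main} gives the upper bound.

\emph{Hardness.} Reachability of the empty marking from a marking $M_0$
of a Petri net is \textsc{Ackermann}-hard \cite{CO21,Ler21}. Take fresh
variables $X,K,G,E$, the term $X.(K\parallel G)$, and the rules
\[
G\to G\parallel E,\qquad K\parallel G\to M_0,\qquad X\to X,\qquad
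E\parallel l\to r\ \text{ for each transition }l\to r,
\]
with distinct actions. Each weak fairness condition forces the second
rule to be applied. After that, every step inside the frame consumes an
$E$, and none is produced. So an infinite fair run empties the frame.
The net transitions that it uses then lead from $M_0$ to the empty
marking. Conversely, given such a firing sequence, produce one $E$ for
each of its transitions, apply the second rule, fire the sequence, and
repeat $X\to X$. This run satisfies all three conditions.
\end{proof}

Strong fairness requires certain actions to be eventually always
disabled, which is a negative condition. For PAD it can be turned into
a property of the history of another RTRS, as shown in
Appendix~\ref{app:strong}.

\begin{Theorem}\label{thm:strong}
Given a PAD system, a term and a formula $\varphi$ of the form
\eqref{eq:frag}, it is decidable whether some strongly action fair
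infinite run from the term satisfies $\varphi$.
\end{Theorem}

\begin{Remark}\label{rem:neg}\upshape
It is undecidable whether a Petri net has a strongly action fair
infinite run \cite{Car87}. Hence termination under strong action
fairness is decidable for exactly those classes of Mayr's hierarchy
that do not contain the Petri nets. It also follows that Problem 1
becomes undecidable if atoms $\GF S$ may be negated.
\end{Remark}

\section{Decidability results on RTRSs}\label{sec:dec}

We solve Problem 1 in two steps. Subsection~\ref{sec:cert} replaces runs
by certificates, which do not mention the global order of the steps.
Subsection~\ref{sec:solve} decides whether a certificate exists. We
rely on the following theorem of Jan\v{c}ar.

\begin{Theorem}[\cite{Jan90}; see also \cite{EN94}]\label{thm:jancar}
Given a Petri net with an initial marking and Boolean combinations
$\beta_1,\ldots,\beta_n$ of atoms ``place $p$ holds at least $c$
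tokens'', it is decidable whether some infinite firing sequence
satisfies every $\beta_i$ infinitely often. The algorithm is an
exponential reduction to Petri net reachability.
\end{Theorem}

A \emph{VASS} is a Petri net with control states. Its transitions
change the state, take a vector from the counters, and add another one.
The next two propositions are proved in Appendix~\ref{app:props}.

\begin{Proposition}\label{prop:vass}
Consider a VASS with an initial configuration, in which some
transitions carry Presburger guards. Assume that no path of its control
graph takes more than a given number of guarded transitions. Let $\psi$
be a positive Boolean combination of conditions stating that a
Presburger set of configurations is visited infinitely often, that a
transition is taken infinitely often, or that a transition is taken
finitely often. It is decidable whether some infinite run satisfies
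$\psi$.
\end{Proposition}

\begin{Proposition}\label{prop:trees}
Let $\Theta$ be a finite alphabet. For $\tau\in\Theta$ let $W_\tau$ be
a set of finite and infinite words over $\Theta$. Assume that one can
decide whether $W_\tau$ meets a given regular or $\omega$-regular
language. Then one can decide whether a given MSO sentence, which may
use $\mathit{Finite}$, holds in some $\Theta$-labelled tree in which
the children of every node labelled $\tau$ can be listed so as to spell
a word of $W_\tau$.
\end{Proposition}

\subsection{Certificates}\label{sec:cert}

Fix an instance of Problem 1, and let $k$ bound the arities of its
$\mathsf{GF}$ atoms. By a product construction, one counting automaton
$(Q,\delta)$ over $\Lambda\times2^{\{1,\ldots,k\}}$ recognizes all
regular sets of the instance. We identify these sets with subsets of
$Q$. States refer to the empty assignment unless another one is
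mentioned. If $\sigma$ maps a finite set of nodes to $Q$, then
$\delta(\lambda,\sigma)$ denotes the value of $\delta$ on the vector
that counts the values of $\sigma$.

The idea is as follows. We split a run into one local run for each
node, in which the children behave like tokens of a Petri net. The
first difficulty is that an atom $\GF S$ constrains all nodes at the
same instant. But a permanent subtree evolves independently of its
surroundings. It can be driven to any state that it takes infinitely
often, and left there while the others catch up. So each permanent node
promises a set of recurrent states, and justifies its promise by those
of its children.

The second difficulty is that such justifications may never bottom
out. Under the single rule $X\to Y.X$, each frame could promise that
some third variable occurs below it infinitely often, on the strength
of the same promise made by the next frame. We shall see that it
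suffices to demand one well-founded justification for each promised
state.

\begin{Definition}[Type]
A \emph{pattern} is a tuple $\pi=(I;(U_1,V_1),\ldots,(U_n,V_n))$ with
$I\subseteq\{1,\ldots,k\}$, $n\leq k$ and $U_i,V_i\subseteq Q$. It is
\emph{empty} if $I=\emptyset$ and $n=0$. A \emph{type} consists of
\begin{itemize}
\item a record, and states $\first,\last,\at_1,\ldots,\at_m\in Q$;
\item sets $U\subseteq A\subseteq Q$, and a partial map $\link:Q\to Q$;
\item a table $T$ that maps each pattern to a subset of $Q$.
\end{itemize}
The finite set of types is denoted by $\Theta$.
\end{Definition}

The intended meaning is that $A$ holds the states taken in phase $m$,
and $U$ those taken infinitely often. The value $\link(q)$ is the state
of the node when its parent first has state $q$ in phase $m$. The table
gives the recurrent states under nonempty assignments.

Let $H$ be a countable tree labelled by types. We write $A(v)$,
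$\link_v$, $T_v$, and so on, for the components of the type of $v$. We
call $v$ permanent if $d(v)=\infty$, and transient otherwise.

\begin{Definition}[Local run]
A \emph{local run} of $v$ is a finite or infinite sequence of
\emph{moments} $0,1,\ldots$ Each moment has a phase and a finite set of
\emph{present} children of $v$, some of which are \emph{old}. Moment
$0$ has phase $b(v)$ and no old child. Every child is present at some
moment. Consecutive moments are linked by one of the following.
\begin{itemize}
\item A \emph{$\rho$-step}, for a rule
$\rho=(L_1,\ldots,L_p)\to(R_1,\ldots,R_s)$, removes distinct present
children $c_1,\ldots,c_p$ and adds distinct children
$c'_1,\ldots,c'_s$ that were never present before.
\item A \emph{tick} increments the phase.
\item A \emph{promotion} makes one present permanent child old from
then on.
\item An \emph{idle move} changes nothing.
\end{itemize}
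A moment \emph{offers $q$ for} $\pi=(I;(U_1,V_1),\ldots,(U_n,V_n))$ if
there are distinct old children $c_1,\ldots,c_n$ with $U(c_i)=U_i$, and
a map $\sigma$ from the present children to $Q$, such that
\[
\delta((\lambda(v),I),\sigma)=q,\qquad
\sigma(c)\in\begin{cases}
V_i&\text{if }c=c_i,\\
U(c)&\text{if $c$ is any other old child},\\
A(c)&\text{if $c$ is not old}.
\end{cases}
\]
\end{Definition}

Old children with the same set $U$ are interchangeable in this
definition. So if one choice of $c_1,\ldots,c_n$ works, then every
choice of distinct old children with $U(c_i)=U_i$ works.

\begin{Definition}[Certificate]
A local run of $v$ is \emph{valid} if it satisfies the following
conditions, in which $c$ ranges over the children present at the moment
in question.
\begin{description}
\item[L1] At moment $0$, all $c$ have $b(c)=b(v)$, and
$\delta(\lambda(v),c\mapsto\first(c))=\first(v)$.
\item[L2] In a $\rho$-step of phase $j$, each removed $c_i$ has cause
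$(\rho,i)$, $d(c_i)=j$ and $\last(c_i)\in L_i$. Each added $c'_i$ has
$b(c'_i)=j$ and $\first(c'_i)\in R_i$.
\item[L3] The last phase is $\min(d(v),m)$. At the tick into phase $j$,
all $c$ have $b(c)<j\leq d(c)$, and
$\delta(\lambda(v),c\mapsto\at_j(c))=\at_j(v)$.
\item[L4] If $v$ is transient, the local run is finite. At its last
moment, all $c$ have no cause and $d(c)=d(v)$, and
$\delta(\lambda(v),c\mapsto\last(c))=\last(v)$. If $v$ is permanent,
then $v$ has no cause, the local run is infinite, and every child is
eventually removed or promoted.
\item[L5] For each $q\in A(v)$ there is a moment of phase $m$, called
\emph{designated for $q$}, at which all $c$ have $\link_c(q)$ defined
and in $A(c)$, and $\delta(\lambda(v),c\mapsto\link_c(q))=q$.
\item[L6] If $v$ is permanent, then $U(v)\neq\emptyset$, each
$q\in U(v)$ is offered for the empty pattern at infinitely many
moments, and each $q\in T_v(\pi)$ is offered for $\pi$ at infinitely
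many moments.
\end{description}
The tree $H$ is a \emph{certificate} if every node has a valid local
run and the following conditions hold.
\begin{description}
\item[G1] The root is permanent, with $b=0$ and $\first\in\Init$.
\item[G2] Each transient node has finitely many descendants, and only
finitely many nodes have $b<m$.
\item[G3] There is no infinite sequence $(v_0,q_0),(v_1,q_1),\ldots$
such that, for all $i$, the node $v_{i+1}$ is a child of $v_i$,
$q_i\in A(v_i)$, and $\link_{v_{i+1}}(q_i)=q_{i+1}$.
\end{description}
\end{Definition}

By L2 and L4, the ancestors of a permanent node are permanent. Let $v$
be permanent, and let $\mu$ be an assignment into the permanent nodes.
We define the set $\Gamma(v,\mu)$ of \emph{guaranteed states}. If the
subtree of $v$ contains no value of $\mu$, then $\Gamma(v,\mu)=U(v)$.
Otherwise let $c_1,\ldots,c_n$ be the children whose subtrees contain
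values of $\mu$, ordered by the least index assigned there, and put
\begin{equation}\label{eq:gamma}
\Gamma(v,\mu)=T_v\bigl(\mu^{-1}(v);\,(U(c_1),\Gamma(c_1,\mu)),\ldots,
(U(c_n),\Gamma(c_n,\mu))\bigr).
\end{equation}
This recursion follows finitely many finite paths.

Recurrence formulae are interpreted on a certificate as on a history,
with two changes. The atom $\mathsf{At}_j\,S$ means
$\at_j(\mathit{root})\in S$. The atom $\GF S(x_1,\ldots,x_j)$ means
that all $x_i$ are permanent and $\Gamma(\mathit{root},\mu)$ meets $S$,
where $\mu(i)=x_i$. Certificates capture runs in the following sense,
proved in Appendix~\ref{app:lemmata}.

\begin{Lemma}\label{lem:complete}
If some $m$-run satisfies $\Phi$, then some certificate satisfies
$\Phi$.
\end{Lemma}

\begin{Lemma}\label{lem:sound}
If some certificate satisfies $\Phi$, then some $m$-run satisfies
$\Phi$.
\end{Lemma}

\subsection{Decidability of Problem 1}\label{sec:solve}

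Validity of a local run involves only the types of the node and of its
children. Let $W_\tau$ be the set of words that list the types of the
children, in order of appearance, in some valid local run of a node of
type $\tau$. Children that appear together may be listed in any order.

\begin{Lemma}\label{lem:local}
It is decidable whether $W_\tau$ meets a given regular or
$\omega$-regular language.
\end{Lemma}

\begin{proof}
Let $\mathcal B$ be a finite or B\"uchi automaton for the language. We
build a VASS with two counters for each type $\tau'$. The counter
$o_{\tau'}$ counts the old children of that type, and $y_{\tau'}$ the
other present ones. The control stores the phase, the set of states
already designated, and a state of $\mathcal B$, which reads the type
of each child that is added.

The VASS first adds children with the same value $b$ as $\tau$. It
leaves this initial stage by a transition whose guard checks L1. Steps
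that respect L2, promotions and idle moves are unguarded transitions.
Ticks and designations are transitions whose guards check L3 and L5. If
$\tau$ is transient, a last guarded transition checks L4 and enters an
idle loop. All guards are Presburger, and no control path takes more
than $m+|Q|+2$ guarded transitions. We require the following of an
infinite run.
\begin{enumerate}
\item Infinitely often the control shows that the initial stage is
over, the phase is the last one prescribed by L3, all $q\in A$ have
been designated and, for transient $\tau$, the final loop has been
entered.
\item $\mathcal B$ accepts. For a B\"uchi automaton, it infinitely often
reads a letter into an accepting state. For a finite automaton, it
reads letters finitely often and is infinitely often in a final state.
\item For permanent $\tau$, condition L6 holds. The counter values at
which $q$ is offered for $\pi$ form a Presburger set: choose the types
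of $c_1,\ldots,c_n$ and their states, and quantify how many of the
remaining children in each counter receive each state.
\item For permanent $\tau$ and every $\tau'$, either $y_{\tau'}=0$
infinitely often, or some transition that takes from $y_{\tau'}$ is
used infinitely often.
\end{enumerate}
A valid local run yields such a run. For item 4, note that if only
finitely many children of type $\tau'$ are removed or promoted, then by
L4 there are no others, and $y_{\tau'}$ is eventually zero. Conversely,
given such a run, always remove or promote the children of the required
type that have waited longest. By item 4, for permanent $\tau$ every
child is eventually removed or promoted. So the resulting local run is
valid. Now apply Proposition~\ref{prop:vass}.
\end{proof}

\begin{Theorem}\label{thm:main}
Problem 1 is decidable, and belongs to \textsc{Ackermann}.
\end{Theorem}

\begin{proof}
By Lemmata~\ref{lem:complete} and~\ref{lem:sound}, we must decide
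whether some certificate satisfies $\Phi$. A node of type $\tau$ has a
valid local run if and only if its children can be listed as a word of
$W_\tau$. Conditions G1--G3 are expressible in MSO with
$\mathit{Finite}$. So is the statement that $\Gamma(\mathit{root},\mu)$
meets $S$. For empty $\mu$ it concerns only the type of the root.
Otherwise, quantify over a labelling by subsets of $Q$ of the paths
from the root to the values of $\mu$, and check \eqref{eq:gamma} at
each of their nodes. Proposition~\ref{prop:trees} and
Lemma~\ref{lem:local} now give decidability.

The algorithm computes, in primitive recursive time, a list of
instances of Petri net reachability. From their answers it computes the
result, again in primitive recursive time. Since reachability belongs
to \textsc{Ackermann} \cite{LS19}, so does Problem 1.
\end{proof}

\section*{Conclusion}

Positive recurrence conditions on the states of a PRS are decidable,
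even when one is imposed for every tuple of processes that are never
removed. Liveness of programs with both recursion and synchronizing
processes can therefore be checked, within the fragment
\eqref{eq:frag}, against schedulers that are weakly fair to each
process. We have not determined the complexity for PA and PAD, to which
our lower bound does not apply. We also leave open whether PAD remains
decidable under strong fairness for individual processes, since the
construction behind Theorem~\ref{thm:strong} does not preserve their
identity.

\begin{thebibliography}{99}\small
\bibitem{BoT05} I.~Boneva and J.-M.~Talbot. Automata and logics for
unranked and unordered trees. In \emph{RTA}, 2005.
\bibitem{BH96} A.~Bouajjani and P.~Habermehl. Constrained properties,
semilinear systems, and Petri nets. In \emph{CONCUR}, 1996.
\bibitem{BT05} A.~Bouajjani and T.~Touili. On computing reachability
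sets of process rewrite systems. In \emph{RTA}, 2005.
\bibitem{Boz04} L.~Bozzelli. Model checking for Process Rewrite Systems
and a class of action-based regular properties. arXiv:cs/0405003, 2004.
\bibitem{BKRS09} L.~Bozzelli, M.~K\v{r}et\'{\i}nsk\'y, V.~\v{R}eh\'ak
and J.~Strej\v{c}ek. On decidability of LTL model checking for process
rewrite systems. \emph{Acta Informatica} 46, 2009.
\bibitem{Car87} H.~Carstensen. Decidability questions for fairness in
Petri nets. In \emph{STACS}, LNCS 247, 396--407, 1987.
\bibitem{CO21} W.~Czerwi\'nski and \L.~Orlikowski. Reachability in
vector addition systems is Ackermann-complete. In \emph{FOCS}, 2021.
\bibitem{EKS03} J.~Esparza, A.~Ku\v{c}era and S.~Schwoon. Model
checking LTL with regular valuations for pushdown systems.
\emph{Information and Computation} 186, 2003.
\bibitem{EN94} J.~Esparza and M.~Nielsen. Decidability issues for Petri
nets -- a survey. 1994. Available as arXiv:2411.01592.
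\bibitem{GM12} P.~Ganty and R.~Majumdar. Algorithmic verification of
asynchronous programs. \emph{ACM TOPLAS} 34, 2012.
\bibitem{GS66} S.~Ginsburg and E.~Spanier. Semigroups, Presburger
formulas, and languages. \emph{Pacific Journal of Mathematics} 16, 1966.
\bibitem{Jan90} P.~Jan\v{c}ar. Decidability of a temporal logic problem
for Petri nets. \emph{Theoretical Computer Science} 74, 71--93, 1990.
\bibitem{LMW09} P.~Lammich, M.~M\"uller-Olm and A.~Wenner. Predecessor
sets of dynamic pushdown networks with tree-regular constraints. In
\emph{CAV}, 2009.
\bibitem{Ler21} J.~Leroux. The reachability problem for Petri nets is
not primitive recursive. In \emph{FOCS}, 2021.
\bibitem{LS19} J.~Leroux and S.~Schmitz. Reachability in vector
addition systems is primitive-recursive in fixed dimension. In
\emph{LICS}, 2019.
\bibitem{Lod06} C.~L\"oding. Reachability problems on regular ground
tree rewriting graphs. \emph{Theory of Computing Systems} 39, 2006.
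\bibitem{MTZ21} R.~Majumdar, R.~S.~Thinniyam and G.~Zetzsche.
Context-bounded verification of liveness properties for multithreaded
shared-memory programs. In \emph{POPL}, 2021.
\bibitem{May00} R.~Mayr. Process rewrite systems. \emph{Information and
Computation} 156, 2000.
\bibitem{SSM03} H.~Seidl, T.~Schwentick and A.~Muscholl. Numerical
document queries. In \emph{PODS}, 2003.
\bibitem{Tho97} W.~Thomas. Languages, automata, and logic. In
\emph{Handbook of Formal Languages}, vol.~3, Springer, 1997.
\bibitem{TL10} A.~W.~To and L.~Libkin. Algorithmic metatheorems for
decidable LTL model checking over infinite systems. In \emph{FoSSaCS},
2010.
\end{thebibliography}

\newpage
\appendix
\noindent{\LARGE\textbf{APPENDIX}}

\section{Proof of Propositions \ref{prop:vass} and \ref{prop:trees}}
\label{app:props}

\subsection{Proof of Proposition \ref{prop:vass}}

We may assume that $\psi$ is a conjunction. Let $h$ bound the number of
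guarded transitions on a path. Add $h$ copies of the counters. The
$i$-th copy follows the original counters until just before the $i$-th
guarded transition. It is frozen from then on, and the control
remembers the guard. Drop the guards, and require that infinitely often
all frozen copies satisfy their guards. The frozen copies eventually
stop changing, so this holds exactly if all guards were respected.

To say that a transition is taken infinitely often, store the last
transition in the control. To say that it is taken finitely often, add
a flag that can be set at any time, is never reset, and disables the
transition; require that the flag is set infinitely often. Now all
conditions ask for infinitely many visits to Presburger sets. These
sets are effectively semilinear \cite{GS66}, and a finite union is
visited infinitely often exactly if one of its members is. So we may
assume that each set has the form
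$\{z\}\times(\vec b+\mathbb N\vec p_1+\cdots+\mathbb N\vec p_l)$, with
$z$ a control state.

For each such set add counters $n_1,\ldots,n_l$ and two vectors of
counters $\vec e^{\,+},\vec e^{\,-}$. With $\vec x$ denoting the
previous counters, we maintain
\[
\vec e^{\,+}-\vec e^{\,-}=\vec x-\vec b-\textstyle\sum_j n_j\vec p_j .
\]
Initially $n_j=0$, $\vec e^{\,+}=\vec x$ and $\vec e^{\,-}=\vec b$. An
original transition adds to $\vec e^{\,+}$ what it adds to $\vec x$,
and adds to $\vec e^{\,-}$ what it takes from $\vec x$. There are three
kinds of auxiliary transitions, available in every control state:
increment $n_j$ and add $\vec p_j$ to $\vec e^{\,-}$; decrement $n_j$
and add $\vec p_j$ to $\vec e^{\,+}$; decrement the same coordinate of
$\vec e^{\,+}$ and $\vec e^{\,-}$. They can reach
$\vec e^{\,+}=\vec e^{\,-}=\vec0$ if and only if $\vec x$ lies in the
linear set. A bit records whether the last transition was original.

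Require that this bit is set infinitely often and that, for each set,
infinitely often the control state is $z$ and
$\vec e^{\,+}=\vec e^{\,-}=\vec0$. Erasing the auxiliary transitions
from the runs with these properties gives exactly the infinite runs
that visit all the sets infinitely often. Represent the control by
places and apply Theorem~\ref{thm:jancar}.\qed

\subsection{Proof of Proposition \ref{prop:trees}}

Encode trees with listed children in the infinite binary tree. A list
that starts at position $w$ occupies $w,w1,w11,\ldots$ The children of
the node at position $w'$ are listed from $w'0$. The root forms a list
of length one, and unused positions are blank. Finiteness of a set is
MSO-definable in the binary tree. By Rabin's theorem (see
\cite{Tho97}), we can compute a nondeterministic parity automaton
$\mathcal C$ that accepts the encodings of the models of the sentence.
Let $\Omega$ be its priority function. A path is accepting if the
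greatest priority seen infinitely often is even.

A \emph{list run} from a state $p_1$ on a word $\tau_1\tau_2\cdots$ is
a sequence of transitions $(p_i,\tau_i,p'_i,p_{i+1})$ of $\mathcal C$,
where $p'_i$ is sent to the left and $p_{i+1}$ to the right. An
infinite list run is \emph{accepting} if $p_1p_2\cdots$ satisfies the
parity condition. One of length $n$ is accepting if $\mathcal C$
accepts the blank tree from $p_{n+1}$. The \emph{exits} of a list run
are the triples $(\tau_i,p'_i,\max_{j\leq i}\Omega(p_j))$. For a set
$B$ of triples, let $K(p,B)$ be the set of words with an accepting list
run from $p$ whose exits all lie in $B$. This is effectively the union
of a regular and an $\omega$-regular language.

Consider the following finite parity game. At a position $(\tau,p)$,
Eve chooses a set $B$ with $W_\tau\cap K(p,B)\neq\emptyset$. Adam
chooses $(\tau',p',e)\in B$, priority $e$ is emitted, and play moves to
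$(\tau',p')$. A player who cannot move loses. Play starts at
$(\tau_0,p_0)$, where $p_0$ is the initial state and $\tau_0$ is a new
letter with $W_{\tau_0}=\Theta$. By the hypothesis, the game can be
computed.

Suppose that a tree as required exists. Eve follows an accepting run of
$\mathcal C$ on its encoding. She plays the set of exits of the current
list, and moves to a member of the list that has the exit chosen by
Adam. An infinite play traces a path of the run, so she wins.

Conversely, suppose that Eve has a winning strategy. For each of her
moves choose a word and a list run that witness it, and continue below
each letter as if Adam had chosen its exit. This builds a tree whose
lists lie in the sets $W_\tau$, and a run of $\mathcal C$ on its
encoding. Paths that eventually go only right, or enter the blank part,
are accepting because the list runs are. All other paths correspond to
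plays that Eve wins. So it suffices to solve the game.\qed

\section{Proof of Lemmata \ref{lem:complete} and \ref{lem:sound}}
\label{app:lemmata}

The $\mathsf{GF}$ atoms occur only positively in $\Phi$. In both proofs
it therefore suffices to preserve the tree with its records, the truth
values of the atoms $\mathsf{At}_j\,S$, and all \emph{true}
$\mathsf{GF}$ atoms.

\subsection{Proof of Lemma \ref{lem:complete}}

Let $H$ be the history of an $m$-run. We extend the record of each node
$v$ to a type. Let $\first(v)$, $\last(v)$ and $\at_j(v)$ be its states
in the first tree that contains it, in the last such tree, and at the
$j$-th tick. Where these do not exist, choose them arbitrarily. Let
$A(v)$ be the set of states that $v$ takes in phase $m$, and $U(v)$ the
set of states that it takes infinitely often. For $q\in A(v)$, let
$n(v,q)$ be the first time in phase $m$ at which $v$ has state $q$. For
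each child $c$ present at that time, let $\link_c(q)$ be its state at
that time. All other links are undefined.

The local run of $v$ is the part of the run during which $v$ exists,
with steps at other nodes read as idle moves. For each permanent child
$c$ we insert a promotion, at a time from which $c$ is present and its
state stays in $U(c)$. Let $T_v(\pi)$ be the set of states offered for
$\pi$ at infinitely many moments. This is not circular, since offers do
not depend on tables.

Conditions L1--L4 and G1 hold by construction. So does L5, with the
moment at time $n(v,q)$ designated for $q$. Condition G2 holds because
the life of a transient node, and the phases before $m$, are finite
parts of the run. At any time in phase $m$, the actual states of the
children show that the actual state of $v$ is offered for the empty
pattern. With the definition of $T_v$, this gives L6.

Suppose that a sequence $(v_i,q_i)$ violates G3. At time $n(v_i,q_i)$
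the node $v_{i+1}$ has state $q_{i+1}$, so
$n(v_{i+1},q_{i+1})\leq n(v_i,q_i)$. Hence the infinitely many nodes
$v_i$ all appear by time $n(v_0,q_0)$, which is impossible. Thus $H$ is
a certificate. It gives the atoms $\mathsf{At}_j\,S$ the same values as
the run.

Let $v$ be permanent and let $\mu$ be an assignment into the permanent
nodes. We claim that every state $q$ that $v$ takes infinitely often
under $\mu$ lies in $\Gamma(v,\mu)$. We argue by induction along the
definition of $\Gamma$. If the subtree of $v$ contains no value of
$\mu$, this is the definition of $U(v)$. Otherwise let $\pi$ be the
pattern in \eqref{eq:gamma}. At all sufficiently late times the
children $c_1,\ldots,c_n$ are old and, by induction, their states under
$\mu$ lie in the sets $\Gamma(c_i,\mu)$. The states of the other
children do not depend on $\mu$. They lie in $U(c)$ for old children
and in $A(c)$ for the rest. So $q$ is offered for $\pi$ at every late
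time at which $v$ has state $q$ under $\mu$. Hence
$q\in T_v(\pi)=\Gamma(v,\mu)$.

Since $Q$ is finite, the claim for the root shows that every
$\mathsf{GF}$ atom true in the run is true in the certificate.\qed

\subsection{Proof of Lemma \ref{lem:sound}}

Let $H$ be a certificate. Fix a valid local run, with its designated
moments, for each node. By L1--L4, the value $b$ never decreases and the
value $d$ never increases from a node to its children. Also, the steps
of a node $v$ have phases between $b(v)$ and $d(v)$. We have to
schedule the steps of all local runs.

A \emph{cut at $v$} consists of a moment of $v$ and of a cut at each
child present at that moment. The definition is inductive, so the nodes
of a cut $\kappa$ form a finite tree $|\kappa|$, labelled by $\lambda$.
For cuts at $v$, write $\kappa\leq\kappa'$ if the moment of $\kappa$ is
not later than that of $\kappa'$, and $\leq$ holds between the subcuts
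at each child present in both. The steps \emph{before} $\kappa$ are
\begin{itemize}
\item the steps of $v$ that precede its moment,
\item all steps in the subtrees of the children that these steps
remove, and
\item the steps before the subcuts of $\kappa$.
\end{itemize}
By L2, L4 and G2 they are finitely many. If $\kappa\leq\kappa'$, then
every step before $\kappa$ is before $\kappa'$.

We use four kinds of cuts. Each moment has finitely many present
children. So, by K\"onig's lemma, a recursive choice of moments defines
a cut as soon as it has no infinite path.
\begin{enumerate}
\item For $q\in A(v)$, the \emph{witness cut} $\kappa[v,q]$ takes the
moment designated for $q$, and $\kappa[c,\link_c(q)]$ at each present
child $c$. It is finite by G3. By L5 and induction, $v$ has state $q$
in it.
\item The \emph{final cut} at a transient node $v$ takes the last
moment everywhere. It is finite by G2, and gives $v$ the state
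$\last(v)$ by L4. It is the greatest cut at $v$, and all steps in the
subtree of $v$ are before it.
\item The \emph{initial cut} at $v$ takes moment $0$ everywhere. By G2,
an infinite path in it would consist of permanent nodes. Each of them
would be present at all moments of its parent. So the path would lie in
$\kappa[v,q]$ for any $q\in U(v)$, and such a $q$ exists by L6. Hence
the initial cut is finite. It gives $v$ the state $\first(v)$ by L1. It
is the least cut at $v$, and no step is before it.
\item For $1\leq j\leq m$, the cut $\theta_j$ at the root takes the
first moment of phase $j$ everywhere. By L3 these moments exist and all
nodes involved have $b<j$. So $\theta_j$ is finite by G2. It gives the
root the state $\at_j(\mathit{root})$ by L3.
\end{enumerate}
Let $\theta_0$ be the initial cut at the root. Then
$\theta_0\leq\cdots\leq\theta_m$. The steps before $\theta_j$ are
exactly those of phase less than $j$. Indeed, at each node of
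$\theta_j$, the children removed earlier have $d<j$ and the children
added later have $b\geq j$.

\begin{Lemma}\label{lem:connect}
If $\kappa\leq\kappa'$ are cuts at $v$, then the RTRS can rewrite
$|\kappa|$ into $|\kappa'|$ by performing, once each, exactly the steps
that are before $\kappa'$ and not before $\kappa$.
\end{Lemma}

\begin{proof}
The nodes of $\kappa'$, together with the subtrees of $H$ removed by
steps before $\kappa'$, form a finite tree. We use induction on its
height. Go through the steps of $v$ between the two moments in order.
Before a step, rewrite each child $c_i$ that it removes into its final
cut. This is possible by induction, starting from the subcut of
$\kappa$ at $c_i$, or from the initial cut if $c_i$ was added later.
Then perform the step, attaching the initial cuts of the added children
$c'_i$. By L2 we have $\last(c_i)\in L_i$ and $\first(c'_i)\in R_i$, so
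this is a step of the RTRS. At the end, rewrite each present child into
its subcut in $\kappa'$, again by induction.
\end{proof}

The next lemma is the heart of the construction. It shows that any
guaranteed state can be produced from any cut.

\begin{Lemma}\label{lem:advance}
Let $\kappa$ be a cut at a permanent node $v$, let $\mu$ be an
assignment into the permanent nodes of $\kappa$, and let
$q\in\Gamma(v,\mu)$. There is a cut $\kappa'\geq\kappa$ that contains
every permanent node of $\kappa$ at a strictly later moment, and such
that $v$ has state $q$ in $(|\kappa'|,\mu)$.
\end{Lemma}

\begin{proof}
We use induction on the height of $\kappa$. Let $\pi$ be the empty
pattern if $\mu$ is empty, and the pattern in \eqref{eq:gamma}
otherwise. By L6, infinitely many moments offer $q$ for $\pi$. By L4 we
can choose one that is later than the moment of $\kappa$, and at which
each child in $\kappa$ has been removed or is old. The children whose
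subtrees contain values of $\mu$ are permanent and lie in $\kappa$, so
they are old. We may therefore take them as the children
$c_1,\ldots,c_n$ of the offer. Let $\sigma$ be the corresponding choice
of states, and let $c$ be a present child.
\begin{itemize}
\item If $c$ lies in $\kappa$, it is old and
$\sigma(c)\in\Gamma(c,\mu)$. Apply the induction hypothesis to the
subcut at $c$, the restriction of $\mu$ to it, and $\sigma(c)$.
\item Otherwise the subtree of $c$ contains no value of $\mu$, and
$\sigma(c)\in A(c)$ whether or not $c$ is old. Take the witness cut
$\kappa[c,\sigma(c)]$.
\end{itemize}
With the chosen moment, these cuts form $\kappa'$. Each present child
$c$ has state $\sigma(c)$ under $\mu$, so $v$ has state $q$. Every
permanent node of $\kappa$ other than $v$ lies at or below a child of
the first kind, and has been advanced.
\end{proof}

An \emph{obligation} is a pair $(\mu,q)$, where $\mu$ is an assignment
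into the permanent nodes of $H$ and $q\in\Gamma(\mathit{root},\mu)$.
There are countably many. By L6, one of them has the empty assignment.
List the obligations so that each occurs infinitely often. Put
$\kappa_0=\theta_m$. Obtain $\kappa_{n+1}$ from $\kappa_n$ by
Lemma~\ref{lem:advance}, applied to the $n$-th obligation if the values
of its assignment lie in $\kappa_n$, and to an obligation with the
empty assignment otherwise.

A permanent child is present at all sufficiently late moments of its
parent. By induction on depth, each permanent node therefore lies in
all but finitely many $\kappa_n$, and its moment tends to infinity. So
every obligation is served infinitely often. Every transient node lies
in the subtree of a transient child of a permanent node, and that child
is removed by L4. So every step of every local run is before some
$\kappa_n$.

Use Lemma~\ref{lem:connect} to connect
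$\theta_0,\ldots,\theta_m,\kappa_1,\kappa_2,\ldots$ Insert a tick at
each of $\theta_1,\ldots,\theta_m$, and an idle move at each of
$\kappa_1,\kappa_2,\ldots$ By G1 this is an $m$-run. It performs every
step of every local run exactly once, in the phase to which that step
belongs. Each node of $H$ appears in it, as part of the initial cut of
the root or of an added child. By L1, L2 and L4, the history of the run
is therefore $H$, with the given records. At the $j$-th tick the root
has state $\at_j(\mathit{root})$. For every obligation $(\mu,q)$, the
root has state $q$ under $\mu$ infinitely often. So every $\mathsf{GF}$
atom true in the certificate is true in the run.\qed

\section{Proof of Theorem \ref{thm:strong}}\label{app:strong}

Let $\R$ be the RTRS that Subsection~\ref{sec:mc} associates with the
PAD system. Each of its rules replaces a single tree by a forest. Let
$N\geq1$ bound the number of nodes of a left-hand side. Call a tree
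\emph{small} if it has at most $N$ nodes, and \emph{big} otherwise. We
collapse small subtrees into leaves, so that enabled actions can be
read off labels.

Write $+$ for the union of forests. For a tree $c$ define a forest
$\hat c$ as follows. If $c$ is small, $\hat c$ is a leaf with the new
label $\langle c\rangle$. If $c=\lambda(c_1+\cdots+c_n)$ is big, then
$\hat c=\lambda(\hat c_1+\cdots+\hat c_n)+\sharp$, where $\sharp$ is a
leaf with another new label. Extend this map additively to forests. For
a tree $t=\top(g)$ put $t^\circ=\top(\hat g+\sharp)$. Call a forest
\emph{heavy} if its members include $\sharp$, or include leaves
$\langle c\rangle$ whose trees $c$ have at least $N$ nodes in total.
Then a tree $\lambda(g)$ is big if and only if $\hat g$ is heavy.

A \emph{basic pair} $(c,r)$ is one of the following.
\begin{enumerate}
\item A rule $c\to r$ of $\R$.
\item A pair of trees, at least one of them small, such that a step of
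$\R$ at some node of $c$ turns $c$ into $r$.
\end{enumerate}
Each pair carries the action of its rule or step, and there are
finitely many pairs. The RTRS $\R^\circ$ starts from $t_0^\circ$. It
has the rule
\[
\hat c+g\ \to\ \hat r+g
\]
for each basic pair $(c,r)$ and each forest $g$ of at most $N$ leaves
with new labels such that $\hat r+g$ is heavy. We claim that the
$a$-successors of $t^\circ$ in $\R^\circ$ are, up to isomorphism,
exactly the trees $t'^{\,\circ}$ where $t'$ is an $a$-successor of $t$
in $\R$.

Consider a step of $\R^\circ$ at a node $w$ of $t^\circ$. In $t$, the
node $w$ has a child with subtree $c$. Replacing $c$ by $r$ is a step of
$\R$, leading to some $t'$. The new forest below $w$ contains
$\hat r+g$, so it is heavy. Hence, unless $w$ is the root, its subtree
in $t'$ is big, and so are the subtrees of its ancestors. The result of
the step is therefore $t'^{\,\circ}$.

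Conversely, consider a step of $\R$ from $t$ to $t'$ at a node $v$. Let
$w$ be the lowest node at or above $v$ that is the root or has a big
subtree in both $t$ and $t'$. If $w=v$, use the basic pair of the first
kind. Otherwise the child of $w$ towards $v$ gives a pair of the second
kind. The forest below $w$ in $t'^{\,\circ}$ is heavy and has the form
$\hat r+h$, where $\hat c+h$ is the forest below $w$ in $t^\circ$. At
most $N$ leaves of $h$ suffice to make $\hat r$ heavy. Taking them as
$g$ gives the required step, and proves the claim.

For a regular set $S$ there is a regular set $S^\circ$ such that
$t^\circ\in S^\circ$ if and only if $t\in S$. Its automaton gives
$\langle c\rangle$ the state of $c$, and gives $\sharp$ a new state
that is not counted. The translation of $\varphi$ in the proof of
Theorem~\ref{thm:weak} uses only regular sets and the actions and
phases of steps. So it carries over to $\R^\circ$, together with the
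requirements of properness and of infinitely many steps.

Call $\langle c\rangle$ an \emph{$a$-leaf} if $c$ has a subtree $f(l)$
for some rule $l\xrightarrow{a}r$ of the PAD system. Each such $f(l)$
is a single small tree. So $a$ is enabled in a proper tree $t$ if and
only if $t^\circ$ has an $a$-leaf. Every tree of a run is finite. Hence
$a$ is enabled only finitely often if and only if the history has
finitely many $a$-leaves and none of them is permanent. Strong action
fairness says that, for each $a$, either this is the case or there are
infinitely many $a$-steps. This is a recurrence sentence for
$\R^\circ$, and Theorem~\ref{thm:main} applies.\qed

\end{document}
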